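\documentclass[12pt,leqno]{article}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\proof}{\par\noindent{\bf Proof\/: }}
\newcommand{\QED}{\quad$\blacksquare$\par\medskip}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\Mod}{\mathrm{Mod}}
\newcommand{\Th}{\mathrm{Th}}
\newcommand{\Won}{\mathrm{Won}}
\newcommand{\Safe}{\mathrm{Safe}}

\title{The size of postulates for Expansion\\ on arbitrary sets of models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\parindent0.0cm
\parskip4pt
\maketitle

\begin{abstract}
Lehmann matched the Expansion property of choice functions with a single
postulate, (E), on nonmonotonic consequence operations. We consider the
definability-preserving choice functions that satisfy Contraction, Coherence,
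Local Monotonicity and Expansion on {\em all} sets of models. In a classical
propositional calculus on $\lambda\geq\aleph_0$ variables, the operations they
define are characterized by an infinitary postulate of size $(2^\lambda)^+$,
and by none of size $2^\lambda$. The lower bound holds even among operations
that satisfy (E) and have a representation with the first three properties.
It persists if classical satisfaction is weakened to the assumption that
unions of two definable sets are definable. When nothing is assumed about
satisfaction, size $2^\lambda$ is enough.
\end{abstract}

\section{Introduction}

In~\cite{Leh:Sem} and~\cite{Leh:Exp}, Lehmann studied the logical content of
four properties of choice functions that come from Social Choice:
\[
\begin{array}{ll}
\textbf{Contraction} & f(X)\subseteq X,\\
\textbf{Coherence} & X\subseteq Y\;\Rightarrow\;X\cap f(Y)\subseteq f(X),\\
\textbf{Local Monotonicity} & f(Y)\subseteq X\subseteq Y\;\Rightarrow\;f(X)\subseteq f(Y),\\
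\textbf{Expansion} & f(X)\cap f(Y)\subseteq f(X\cup Y).
\end{array}
\]
His framework has a language $\cL$, a set $\cM$ of models and a satisfaction
relation $\models$. The set of models of $A\subseteq\cL$ is written
$\widehat A$ or $\Mod(A)$, and such sets are called definable. The set of
formulas true throughout $X\subseteq\cM$ is $\overline X$, and $\overline x$
stands for $\overline{\{x\}}$. A {\em structure} is a triple
$(\cM,\models,f)$ in which $f:2^{\cM}\to2^{\cM}$ sends definable sets to
definable sets. It {\em defines} the operation
$\cC(A)=\overline{f(\widehat A)}$, so that
\begin{equation}\label{eq:dp}
x\in f(\widehat A)\quad\text{iff}\quad\cC(A)\subseteq\overline x .
\end{equation}
The logical counterpart of the first three properties is the list
\[
\begin{array}{ll}
\textbf{Inclusion} & A\subseteq\cC(A),\\
\textbf{Idempotence} & \cC(\cC(A))=\cC(A),\\
\textbf{Cautious Monotonicity} & A\subseteq B\subseteq\cC(A)\Rightarrow\cC(A)\subseteq\cC(B),\\
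\textbf{Conditional Monotonicity} & \cC(A,B)\subseteq\cC(\cC(A),B),\\
\textbf{Threshold Monotonicity} & \cC(A)\subseteq B\subseteq D\Rightarrow\cC(B)\subseteq\cC(D),
\end{array}
\]
where commas denote unions. For Expansion, \cite{Leh:Exp} proposes a form,
without connectives, of a condition of Satoh~\cite{Satoh} and
Freund~\cite{Freund}:
\[
\textbf{(E)}\qquad
\cC\Bigl(\bigcap_{F\supseteq A\text{ or }F\supseteq B}\cC(F)\Bigr)
\subseteq\cC(\cC(A),\cC(B)).
\]
Its soundness is proved there for structures with {\em definable unions},
those in which the union of two definable sets is definable. Theorem~3
of~\cite{Leh:Exp} gives an equivalence for weakly compact operations and
{\em classical} structures, those in which $\neg$ and $\vee$ have their usual
semantics.

The function used for completeness in~\cite{Leh:Exp} is
$f(X)=X\cap\Mod(\cC(\overline X))$. It satisfies Expansion for arbitrary sets,
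but Local Monotonicity is guaranteed only when the larger set is definable,
and we read Lehmann's theorems with this restriction. Social Choice makes no
such restriction. Let us call a structure {\em full} if the four properties
hold for all sets of models. What must be added to (E) to characterize the
operations defined by full structures?

We shall see that, for classical structures, no postulate of a familiar kind
will do. Let $\cL$ have infinite cardinality $\lambda$ and put
$\kappa=2^\lambda$. A {\em $\mu$-formula} is an expression built from Boolean
variables by negation and by conjunctions and disjunctions of at most $\mu$
terms. A {\em postulate of size $\mu$} is a $\mu$-formula whose variables are
the statements ``$a\in\cC(A)$'', for $a\in\cL$ and $A\subseteq\cL$. In a
propositional calculus, the operations defined by full classical structures
will be characterized by a postulate of size $\kappa^+$, and shown to have no
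characterization of size $\kappa$. The lower bound holds also for full
structures with definable unions. For full structures with an unconstrained
satisfaction relation it fails: we give a postulate of size $\kappa$ for them.

Two comments will make the scope of these results clear. First, size $\kappa$
is generous. Since $\kappa^\lambda=\kappa$, a quantifier over formulas, sets of
formulas, valuations, or sequences of at most $\lambda$ such objects, is a
conjunction or disjunction of at most $\kappa$ terms. Nested occurrences of
$\cC$ can be removed by quantifying over their values. Size $\kappa$ therefore
covers every sentence that uses these quantifiers, in any alternation, and any
relations that do not depend on $\cC$, such as classical consequence. It also
covers every set of at most $\kappa$ such sentences.

Secondly, the theorems of~\cite{Leh:Exp} carry the side condition
\begin{equation}\label{eq:side}
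f(X)\subseteq f(\Mod(\overline X)),
\end{equation}
which is not part of our definition. It would exclude very simple full
structures. For example, well-order the valuations of an infinite calculus and
let $f$ choose least elements; then (\ref{eq:side}) fails for the set of all
valuations but the first. Our examples show that (E) is incomplete for full
classical structures with or without~(\ref{eq:side}). The bounds on size
concern the class without it.

The closest earlier lower bound is due to Schlechta~\cite{Sch:book}. He showed
that preferential structures that need not preserve definability have no
characterization of fixed size by universally quantified conditions, using
larger languages to defeat larger conditions. Gabbay and Schlechta~\cite{GS}
found an infinite hierarchy of cumulativity conditions on domains that are not
closed under unions, and Tur\'an and Yaggie~\cite{TY} found a class of revision
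operators with no finite set of postulates. The bound proved here holds in each
fixed infinite calculus, the countable one included, and allows arbitrary
alternation of quantifiers. It holds although definability is preserved and
unions are definable.

Some of our tools are borrowed. Trees that record the sets to be avoided appear
in Schlechta's representation proofs~\cite{Sch:dom}. The function we put on such
a tree selects the isolated points of a scattered topology. These topologies
are familiar from provability logic~\cite{BG}, and their link with choice
functions is described by Beklemishev~\cite{Bek}. Lemma~\ref{le:diag} is the
classical diagonal argument for Borel codes, as used for uncountable cardinals
in~\cite{FHK}. We include all the proofs we need.

\bigskip

We begin with the property that replaces (E). It is best described by a game.
Fix an operation $\cC$ and a family $\cT\subseteq2^{\cL}$, to be thought of as
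the permitted values of $\overline x$.
\begin{itemize}
\item A {\em position} is a pair $(T,\Phi)$, where $T\in\cT$ and $\Phi$ is a
finite family of subsets of $\cL$, none of which is included in $T$.
\item A finite family $\Psi$ is {\em admissible} for $T$ if $\cC(B)\subseteq T$
for all $B\in\Psi$. A {\em challenge} to $T$ is a pair $(A,\Psi)$ such that
$A\subseteq T$, $\cC(A)\not\subseteq T$ and $\Psi$ is admissible for $T$.
\item A {\em reply} to this challenge, from the position $(T,\Phi)$, is a
position $(T',\Phi\cup\Psi)$ with $A\subseteq T'$.
\end{itemize}
The challenger points out that a model is rejected from $\widehat A$ and chosen
from each $\widehat B$. The reply names a model of $A$ to blame for the
rejection, and it must lie outside all the sets $\widehat B$ mentioned so far.

Let $\Safe_\alpha$ be the set of positions from which every challenge has a
reply in $\bigcup_{\beta<\alpha}\Safe_\beta$. A position is {\em safe} if it
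belongs to some $\Safe_\alpha$, and the least such ordinal $\alpha$ is its
{\em rank}. Thus a position is safe iff every challenge has a safe reply, and
the reply can then be taken of smaller rank. Our property, relative to $\cT$,
is:
\[
\textbf{(G)}\qquad a\notin\cC(A)\;\Rightarrow\;
\text{some safe $(T,\emptyset)$ has $\cC(A)\subseteq T$ and $a\notin T$.}
\]

For completeness, suppose that $\cC$ satisfies Inclusion and (G). For each safe
position and each challenge, fix a safe reply of smaller rank. A model is a
finite sequence $x=(T_0,c_1,\dots,c_n)$, $n\geq0$, in which $(T_0,\emptyset)$
is safe and $c_1,\dots,c_n$ are successive challenges, each answered by the
fixed reply. If $(T,\Phi)$ is the position reached, let $x\models a$ iff
$a\in T$. Ranks decrease, so there is no infinite chain of models, each
properly extending the previous one.

For $\Psi$ admissible for $\overline x$, let $N(x,\Psi)$ be the set of models
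that begin with $x$ followed by a challenge $(A,\Psi')$ with
$\Psi'\supseteq\Psi$. Put
\[
f(X)=\{x\in X: N(x,\Psi)\cap X=\emptyset
\text{ for some $\Psi$ admissible for }\overline x\}.
\]
Contraction and Coherence are immediate. Expansion holds because
$N(x,\Psi_1\cup\Psi_2)\subseteq N(x,\Psi_1)\cap N(x,\Psi_2)$. For Local
Monotonicity, let $f(Y)\subseteq X\subseteq Y$, and let $\Psi$ witness that
$x\in f(X)$. If $N(x,\Psi)$ met $Y$, it would contain some $y\in Y$ with no
proper extension in $Y$. Then $y\in f(Y)\subseteq X$, against the choice of
$\Psi$. Hence $x\in f(Y)$.

We now compute $f(\widehat A)$. If $\cC(A)\subseteq\overline x$, then
$x\in\widehat A$ by Inclusion and $\{A\}$ is admissible. The family of the
position reached by any $y\in N(x,\{A\})$ contains $A$, so
$y\notin\widehat A$. Hence $x\in f(\widehat A)$. If $x\in\widehat A$ and
$\cC(A)\not\subseteq\overline x$, then, for every admissible $\Psi$, the model
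$x$ followed by $(A,\Psi)$ lies in $N(x,\Psi)\cap\widehat A$. Hence
$x\notin f(\widehat A)$. Thus $f(\widehat A)=\Mod(\cC(A))$, and definability is
preserved. Finally, (G) shows that the formulas true throughout
$\Mod(\cC(A))$ are exactly those of $\cC(A)$.

For soundness, suppose that $\cC$ is defined by a full structure. Inclusion
follows from Contraction. Call a model $x$ {\em regular} if
$\cC(\overline x)=\overline x\neq\cL$, and assume that $\overline x\in\cT$ for
all regular $x$. If $y\in f(\widehat A)$, then
$y\in\Mod(\overline y)\subseteq\widehat A$, so $y\in f(\Mod(\overline y))$ by
Coherence. By~(\ref{eq:dp}),
\begin{equation}\label{eq:reg}
y\in f(\widehat A)\text{ and }\overline y\neq\cL
\;\Rightarrow\;y\text{ is regular}.
\end{equation}
Write $U_\Phi=\bigcup_{B\in\Phi}\widehat B$. Let $Z$ be the set of regular
models $x$ for which some finite $\Phi$ satisfies
\begin{equation}\label{eq:bad}
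x\notin U_\Phi,\qquad x\in f(U_\Phi\cup\{x\}),\qquad
(\overline x,\Phi)\text{ is not safe}.
\end{equation}
We claim that $Z$ is empty. Suppose $z\in Z$. By Coherence $z\in f(\{z\})$, so
Local Monotonicity rules out $f(Z)=\emptyset$. Choose $x\in f(Z)$, a family
$\Phi$ as in~(\ref{eq:bad}), and a challenge $(A,\Psi)$ with no safe reply from
$(\overline x,\Phi)$. The model $x$ is chosen from each of the finitely many
sets
\[
Z,\qquad U_\Phi\cup\{x\},\qquad\Mod(\overline x),\qquad\widehat B\quad(B\in\Psi).
\]
By Expansion it is chosen from their union $Y$. On the other hand
$x\in\widehat A\setminus f(\widehat A)$, so $x\notin f(Y\cup\widehat A)$ by
Coherence. Local Monotonicity now shows that $f(Y\cup\widehat A)$ contains a
model $y\notin Y$. By Contraction and Coherence, $y\in f(\widehat A)$ and
$y\in f(U_{\Phi\cup\Psi}\cup\{y\})$. Since $y\notin\Mod(\overline x)$, it is
regular by~(\ref{eq:reg}). Since $y\notin Z$ and $y\notin U_{\Phi\cup\Psi}$,
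the pair $(\overline y,\Phi\cup\Psi)$ is a safe position. It is a reply to
$(A,\Psi)$, and this contradiction proves the claim.

If $a\notin\cC(A)$, some $x\in f(\widehat A)$ falsifies $a$. This model is
regular and lies in $f(\{x\})$, so $(\overline x,\emptyset)$ is safe and (G)
holds. The two directions give our first theorem.

\begin{theorem}\label{th:game}
Let $\cC:2^{\cL}\to2^{\cL}$ and $\cT\subseteq2^{\cL}$. If $\cC$ satisfies
Inclusion and (G) relative to $\cT$, then it is defined by a full structure in
which $\overline x\in\cT$ for every model $x$. Conversely, if $\cC$ is defined
by a full structure in which $\overline x\in\cT$ for every regular model $x$,
then it satisfies Inclusion and (G) relative to $\cT$.
\end{theorem}

\bigskip

We come to the lower bound, which is obtained in three steps. We first describe
games whose winner cannot be expressed by a $\kappa$-formula. We then attach an
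operation to each game. Finally we show that the existence of a full classical
structure for the operation reveals the winner.

For the first step, fix a set $I$ of cardinality $\kappa$. Finite sequences over
$I$ of even length are {\em nodes}, and $\varepsilon$ is the empty node.
Sequences of odd length are {\em moves}, and $J$ is the set of moves.
Juxtaposition denotes concatenation. For $H\subseteq J$, let $\Won(H)$ be the
least set of nodes that contains $v$ whenever
\[
\text{for every $i\in I$ with $vi\in H$ there is $j\in I$ with }vij\in\Won(H).
\]
Call $H$ {\em winning} if $\varepsilon\in\Won(H)$. The empty set is winning and
$J$ is not. Put $H_v=\{e\in J:ve\in H\}$. By induction on the stages of the
definition, $vw\in\Won(H)$ iff $w\in\Won(H_v)$. Hence $H$ is winning iff, for
every move $i\in H$ of length one, some $H_{ij}$ is winning.

\begin{lemma}\label{le:diag}
No $\kappa$-formula in the variables ``$e\in H$'', $e\in J$, expresses that $H$
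is winning.
\end{lemma}
\proof
Consider Boolean variables indexed by $I$, and identify an assignment with the
set $z\subseteq I$ of variables it makes true. Let $\Lambda$ consist of the
literals and the constant {\bf true}. Say that $c:J\to\Lambda$ {\em codes} a
formula $\varphi$ if, for all $z$,
\[
\varphi\text{ holds in }z\quad\text{iff}\quad
\{e\in J:c(e)\text{ holds in }z\}\text{ is winning}.
\]
A literal is coded by the constant function whose value is the opposite literal.
If $c_{ij}$ codes $\varphi_{ij}$, then
$\bigwedge_{i\in I}\bigvee_{j\in I}\varphi_{ij}$ is coded by
$c(i)=\textbf{true}$, $c(ije)=c_{ij}(e)$. By moving negations inward and
repeating terms, every $\kappa$-formula is obtained, up to equivalence, from
literals by this operation. So every $\kappa$-formula has a code.

Fix an injection $\pi:J\times\Lambda\to I$ and put
\[
H(z)=\{e\in J:\text{ for some }\ell\in\Lambda,\
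\pi(e,\ell)\in z\text{ and $\ell$ holds in }z\}.
\]
Each statement ``$e\in H(z)$'' is a $\kappa$-formula in $z$. If the lemma
failed, substitution would give a $\kappa$-formula $\varphi$ that holds in $z$
iff $H(z)$ is not winning. Let $c$ code $\varphi$ and take
$z=\{\pi(e,c(e)):e\in J\}$. Then $H(z)=\{e:c(e)\text{ holds in }z\}$, so
$\varphi$ holds in $z$ iff $H(z)$ is winning, a contradiction.
\QED

The {\em successors} of a move $e$ are the nodes $ej$, $j\in I$, together with
$\varepsilon$. Allowing this return to the start has two consequences.
\begin{itemize}
\item[(i)] If $H$ is winning, there is an ordinal-valued function $\rho$ on
{\em all} nodes such that each move $vi\in H$ has a successor $v'$ with
$\rho(v')<\rho(v)$. Take for $\rho(v)$ the stage at which $v$ enters $\Won(H)$,
and $\rho(\varepsilon)+1$ if it never does.
\item[(ii)] If $H$ is not winning, each node $v\notin\Won(H)$ has a move
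$vi\in H$ with no successor in $\Won(H)$.
\end{itemize}

For the second step, let $\cL$ be the propositional calculus on $\lambda$
variables, and $W$ the space of its valuations with the product topology. We
write $[A]$ for the set of valuations that satisfy $A$, and $\Th(X)$ for the
set of formulas true throughout $X\subseteq W$. The sets $[A]$ are exactly the
closed sets.

Split the variables into two sets $P,Q$ of cardinality $\lambda$, so that
$W=2^P\times2^Q$. For $p\in2^P$, let $W_p=\{p\}\times2^Q$, and call
$u_p=(p,0)$ an {\em anchor}; here $0$ makes every variable of $Q$ false. Fix
distinct $r_0,r_1,\ldots\in P$. Let $n(p)$ be the least $n$ with $p(r_n)=1$, or
$\infty$ if there is none. For finite $n$ put
\[
O_n=\bigcup_{n(p)=n}(W_p\setminus\{u_p\}),\qquad O_{<n}=\bigcup_{m<n}O_m .
\]
The elements of $O_n$ are the {\em ordinary points of level $n$}. The set $O_n$
is open, and both $O_n$ and $\{p:n(p)=n\}$ have cardinality $\kappa$.

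We label each ordinary point $x$ with a node $\nu(x)$, by induction on the
level. On $O_0$ the label is $\varepsilon$. Given $\nu$ on $O_n$, fix a
bijection
\[
p\longmapsto(t(p),i(p))\quad\text{from}\quad\{p:n(p)=n+1\}
\quad\text{onto}\quad O_n\times I ,
\]
and let $e(p)$ be the move $\nu(t(p))\,i(p)$. Label the points of
$W_p\setminus\{u_p\}$ with successors of $e(p)$, in such a way that every
successor is used on a dense subset of $W_p$. This is possible because equality
up to finitely many coordinates divides $2^Q$ into $\kappa$ dense classes, and
a class stays dense when one point is removed.

Say that $X\subseteq W$ is {\em thick at $p$} if $u_p$ lies in the closure of
the interior of $X\cap W_p$, the interior being taken in $W_p$. Supersets of
thick sets are thick, $W_p$ is thick at $p$, and finite sets are not. A closed
set that is thick at $p$ contains $u_p$. If two closed sets are not thick at
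$p$, both are nowhere dense in some open neighborhood of $u_p$ in $W_p$, and so
their union is not thick at $p$. For $0<n(p)<\infty$ define
\[
R_p(X)=
\begin{cases}
\emptyset&\text{if }u_p\notin X,\\
O_{<n(p)}\setminus\{t(p)\}&\text{if $u_p\in X$ and $X$ is not thick at }p,\\
O_{<n(p)}&\text{if $u_p\in X$ and $X$ is thick at }p.
\end{cases}
\]
So an anchor rejects all ordinary points of lower level except $t(p)$, and it
rejects $t(p)$ too when the set is thick at $p$.

Nothing so far depends on $H$. Given $H\subseteq J$, call $p$ {\em active} if
$0<n(p)<\infty$ and $e(p)\in H$, and put
\[
R(X)=\bigcup_{p\text{ active}}R_p(X),\qquad g(X)=X\setminus R(X),\qquad
\cC_H(A)=\Th(g([A])).
\]
The map $R$ is monotone, and its values are open sets of ordinary points. In
particular $g$ sends closed sets to closed sets, and $[\cC_H(A)]=g([A])$. The
properties of thickness listed above give
\begin{equation}\label{eq:add}
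R(X\cup Y)=R(X)\cup R(Y)\qquad\text{for closed }X,Y.
\end{equation}
If $R(X)$ meets $W_p$, then $u_{p'}\in X$ for some active $p'$ with
$n(p')>n(p)$. The level of $t(p')$ is then at least $n(p)$. Therefore
\begin{equation}\label{eq:above}
R(X)\cap W_p\neq\emptyset\;\Rightarrow\;
O_{<n(p)}\subseteq R(\{u\})\text{ for some anchor }u\in X.
\end{equation}

\begin{lemma}\label{le:g}
The function $g$ satisfies Contraction, Coherence and Local Monotonicity for all
sets, and Expansion for closed sets. The operation $\cC_H$ satisfies (E) and all
the hypotheses of Theorem~3 of~\cite{Leh:Exp}.
\end{lemma}
\proof
Contraction is clear, Coherence follows from the monotonicity of $R$, and
Expansion for closed sets follows from~(\ref{eq:add}). Suppose that
$g(Y)\subseteq X\subseteq Y$. Anchors are never rejected, so $X$ and $Y$ contain
the same anchors. Let $p$ be active. If $R(Y)$ misses $W_p$, then
$X\cap W_p=Y\cap W_p$ and $R_p(Y)=R_p(X)$. Otherwise
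$R_p(Y)\subseteq O_{<n(p)}\subseteq R(X)$ by~(\ref{eq:above}). Hence
$R(Y)\subseteq R(X)$, and $g(X)\subseteq g(Y)$.

Write $\cC$ for $\cC_H$. Inclusion follows from Contraction. If
$A\subseteq B\subseteq\cC(A)$, then $g([A])\subseteq[B]\subseteq[A]$ and so
$g([B])=g([A])$. This gives Idempotence and Cautious Monotonicity. By
Coherence, $g$ fixes every subset of $g([A])$. This gives Threshold
Monotonicity and, with $g([A])\cap[B]\subseteq g([A]\cap[B])$, Conditional
Monotonicity. Since $g$ fixes singletons,
$\bigcap_{F\supseteq A}\cC(F)=\Th([A])$. Thus (E) amounts to
$g([A])\cap g([B])\subseteq g([A]\cup[B])$, which we know.

The other hypotheses are Weak Compactness (if $\cC(A)=\cL$, then $\cC(B)=\cL$
for a finite $B\subseteq A$) and the rules
\[
\begin{array}{c}
\cC(A,a,\neg a)=\cL,\qquad\cC(A,\neg a)=\cL\Rightarrow a\in\cC(A),\\[2pt]
\cC(A,a)\cap\cC(A,b)\subseteq\cC(A,a\vee b),\\[2pt]
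a\in\cC(A)\text{ or }b\in\cC(A)\;\Rightarrow\;a\vee b\in\cC(A).
\end{array}
\]
A set with no anchor is fixed by $g$, so $g(X)$ is empty only if $X$ is. Hence
$\cC(A)=\cL$ iff $A$ is classically inconsistent, which gives Weak Compactness
and the first two rules. The third follows from
$g(X\cup Y)\subseteq g(X)\cup g(Y)$. The fourth holds because $\cC(A)$ is closed
under classical consequence.
\QED

For the third step we need to know which replies are available in the game of
$\cC_H$.

\begin{lemma}\label{le:reply}
Let $X,V$ be closed and $x\in R(X)\setminus R(V)$. Then either $X\setminus V$
contains an anchor, or there is an active $p$ such that $x=t(p)$, $u_p\in V$,
and $X$ includes a nonempty relatively open subset of $W_p$ that is disjoint
from $V\cup R(V)$.
\end{lemma}
\proof
Take an active $p$ with $x\in R_p(X)$. Then $u_p\in X$, and we may assume that
$u_p\in V$. Since $x\notin R_p(V)$, we have $x=t(p)$ and $V$ is not thick at
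$p$. Since $t(p)\in R_p(X)$, the set $X$ is thick at $p$. Work in $W_p$, and let
$N$ be an open neighborhood of $u_p$ that misses the interior of $V\cap W_p$.
The intersection of $N$ with the interior of $X\cap W_p$ is open and nonempty,
and so is not included in $V$. Removing $V$ from it leaves a nonempty open set.
Finally $R(V)$ misses $W_p$, for otherwise~(\ref{eq:above}) would put $x$ in
$R(V)$.
\QED

Write $V_\Phi=\bigcup_{B\in\Phi}[B]$. Call a nonempty finite set $S\subseteq W$
{\em clear of} $\Phi$ if it is disjoint from $V_\Phi\cup R(V_\Phi)$. Then
$\Th(S)$ includes no member of $\Phi$. If $(A,\Psi)$ is a challenge to $\Th(S)$,
then $S\subseteq[A]$, $S\not\subseteq g([A])$, and $S\subseteq g([B])$ for all
$B\in\Psi$. So, by~(\ref{eq:add}), for $S$ clear of $\Phi$,
\begin{equation}\label{eq:chal}
S\cap R([A])\neq\emptyset\qquad\text{and}\qquad
S\cap R(V_{\Phi\cup\Psi})=\emptyset .
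\end{equation}
Lemma~\ref{le:reply} thus applies to a point of $S$, with $X=[A]$ and
$V=V_{\Phi\cup\Psi}$. If $x$ is not ordinary, there is no challenge to $\Th(x)$.
Hence the first alternative of that lemma, an anchor $u\in X\setminus V$, always
provides a safe reply $(\Th(u),\Phi\cup\Psi)$. Note also that $\cC_H$ satisfies
(G) as soon as all positions $(\Th(x),\emptyset)$, $x\in W$, are safe, and that
every singleton is clear of $\emptyset$.

\begin{lemma}\label{le:win}
If $H$ is winning, $\cC_H$ is defined by a full classical structure.
\end{lemma}
\proof
Let $\cT=\{\Th(x):x\in W\}$, the family of maximal consistent sets. By
Theorem~\ref{th:game}, it suffices to show that $(\Th(x),\Phi)$ is safe whenever
$\{x\}$ is clear of $\Phi$. We may assume that $x$ is ordinary, and we argue by
induction on $\rho(\nu(x))$, with $\rho$ as in~(i). Given a challenge
$(A,\Psi)$, only the second alternative of Lemma~\ref{le:reply} needs attention.
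In that case the move $e(p)=\nu(x)\,i(p)$ belongs to $H$, and so has a successor
$v'$ with $\rho(v')<\rho(\nu(x))$. By density, the open set given by the lemma
contains an ordinary point $y$ labeled $v'$. Then $y\in[A]$ and $\{y\}$ is clear
of $\Phi\cup\Psi$. By induction, $(\Th(y),\Phi\cup\Psi)$ is a safe reply.
\QED

\begin{lemma}\label{le:lose}
If $H$ is not winning, $\cC_H$ is not defined by any full structure with
definable unions.
\end{lemma}
\proof
Suppose there is such a structure. We first check that $\overline m$ is maximal
consistent for each regular model $m$. The set
$\overline m=\cC_H(\overline m)$ is classically closed and is not $\cL$. Given a
formula $a$, choose $D$ with $\widehat D=\Mod(a)\cup\Mod(\neg a)$. For every
maximal consistent $T$ we have
$f(\widehat T)\subseteq\widehat T\subseteq\widehat D$, and therefore
$D\subseteq\cC_H(T)=T$. So $D$ consists of tautologies, $m\in\widehat D$, and
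$m$ satisfies $a$ or $\neg a$.

By Theorem~\ref{th:game}, (G) holds relative to the family of maximal consistent
sets. Applying it to $A=\Th(x)$, we see that $(\Th(x),\emptyset)$ is safe for
every $x\in W$. Let $Z$ be the set of ordinary points whose label is not in
$\Won(H)$. It includes $O_0$. We can therefore choose a safe position
$(\Th(x),\Phi)$ of least rank among those with $x\in Z$.

By~(ii), there is a move $\nu(x)\,i\in H$ with no successor in $\Won(H)$. Let
$p$ satisfy $t(p)=x$ and $i(p)=i$. Then $p$ is active and
$W_p\setminus\{u_p\}\subseteq Z$. The function $g$ rejects $x$ from the closed
set $W_p\cup\{x\}$ and chooses it from $\{x,u_p\}$. Hence
\[
A=\Th(W_p\cup\{x\}),\qquad\Psi=\{\Th(\{x,u_p\})\}
\]
is a challenge to $\Th(x)$. Every reply has the form $(\Th(y),\Phi\cup\Psi)$
with $y\in W_p\setminus\{u_p\}\subseteq Z$. One of these is safe and of smaller
rank, a contradiction.
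\QED

The assumption on unions cannot be left out of the last lemma.

\begin{lemma}\label{le:pure}
For every $H$, the operation $\cC_H$ is defined by a full structure.
\end{lemma}
\proof
Take $\cT=2^{\cL}$. Let $S$ consist of two distinct ordinary points of the same
level, and be clear of $\Phi$. Given a challenge $(A,\Psi)$ to $\Th(S)$, the
second alternative of Lemma~\ref{le:reply} is impossible: from
$u_p\in V_{\Phi\cup\Psi}$ it would follow that the point of $S$ other than
$t(p)$ lies in $R(V_{\Phi\cup\Psi})$, against~(\ref{eq:chal}). So
$(\Th(S),\Phi)$ is safe. From a position $(\Th(x),\emptyset)$, every challenge
now has a safe reply, given either by an anchor or by two ordinary points of the
open set in Lemma~\ref{le:reply}. Thus (G) holds and Theorem~\ref{th:game}
applies.
\QED

Lehmann's kind of representation is available as well. Let $\mathrm{cl}$ denote
closure in $W$, and consider $f(X)=X\cap g(\mathrm{cl}\,X)$. This function
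defines $\cC_H$. It satisfies Contraction, Coherence and~(\ref{eq:side}), and it
satisfies Expansion by~(\ref{eq:add}). If $Y$ is closed and
$f(Y)\subseteq X\subseteq Y$, then
$f(X)\subseteq g(\mathrm{cl}\,X)\subseteq g(Y)=f(Y)$.

It remains to see how $\cC_H$ depends on $H$. By definition,
\[
a\in\cC_H(A)\quad\text{iff}\quad
\bigwedge_{x\in[A]\setminus[a]}\ \ \bigvee_{p\,:\,x\in R_p([A])}e(p)\in H .
\]
The index sets do not depend on $H$ and have at most $\kappa$ elements. So, for
any postulate of size $\kappa$, the statement that $\cC_H$ satisfies it is a
$\kappa$-formula in the variables ``$e\in H$''. By Lemma~\ref{le:diag}, it
cannot be equivalent to $H$ being winning. With Lemmas~\ref{le:g}, \ref{le:win},
\ref{le:lose} and~\ref{le:pure}, this establishes our main result.

\begin{theorem}\label{th:lower}
Let $\cL$ be a propositional calculus on $\lambda\geq\aleph_0$ variables. There
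is a family of operations, all satisfying (E) and the hypotheses of Theorem~3
of~\cite{Leh:Exp}, each of which is defined by structures of all three of the
following kinds:
\begin{enumerate}
\item a classical structure that satisfies Contraction, Coherence and Local
Monotonicity, and Expansion for definable sets;
\item a classical structure that satisfies Contraction, Coherence, Expansion
and~(\ref{eq:side}), and Local Monotonicity when the larger set is definable;
\item a full structure.
\end{enumerate}
No postulate of size $2^\lambda$ is true of all members of the family that are
defined by a full classical structure and false of all members that are not
defined by any full structure with definable unions.
\end{theorem}

For these operations, any two of the three demands (Local Monotonicity on all
sets, Expansion on all sets, definable unions) can always be met. Whether the
three can be met together is beyond every postulate of size $2^\lambda$. The
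choice $H=J$ gives a specific operation for which they cannot.

\bigskip

One may ask whether another family would give the same lower bound for arbitrary
satisfaction relations. We show that none does. Let $\cL$ be any language of
infinite cardinality $\lambda$, and take $\cT=2^{\cL}$. Consider pairs
$(A,\Phi)$, with $A\subseteq\cL$ and $\Phi$ a finite family of subsets of $\cL$.
A set $\Sigma$ of such pairs is a {\em covering system} if, for each
$(A,\Phi)\in\Sigma$ and each $T\supseteq A$ that includes no member of $\Phi$,
there is a challenge $(D,\Psi)$ to $T$ with $(D,\Phi\cup\Psi)\in\Sigma$. The
postulate we need says that, for every $F$ and every pair $(A,\Phi)$ that
belongs to a covering system of cardinality at most $\lambda$,
\[
\textbf{(E$^*$)}\qquad
A\cup\bigcup_{B\in\Phi}\cC(B)\subseteq\cC(F)\;\Rightarrow\;
\cC(A)\subseteq\cC(F).
\]
For $\Phi=\{B_1,B_2\}$ it yields, with Inclusion,
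$\cC(A)\subseteq\cC(A,\cC(B_1),\cC(B_2))$, an inclusion of the same shape as
(E). There are $\kappa^\lambda=\kappa$ sets $\Sigma$ to consider, and being a
covering system is expressed by a postulate of size $\kappa$. So (E$^*$) has
size $\kappa$.

Call $(A,\Phi)$ {\em void} if there is no safe position $(T,\Phi)$ with
$A\subseteq T$. A position $(T,\Phi)$ fails to be safe iff there is a challenge
$(D,\Psi)$ to $T$ such that $(D,\Phi\cup\Psi)$ is void. We claim that the void
pairs are exactly the members of covering systems of cardinality at most
$\lambda$.

Suppose that a covering system $\Sigma$ has a member that is not void. Choose
$(A,\Phi)\in\Sigma$ and a safe position $(T,\Phi)$ with $A\subseteq T$, so that
the rank is least. The challenge to $T$ supplied by $\Sigma$ has a safe reply of
smaller rank, which is impossible.

Conversely, let $(A,\Phi)$ be void. We build a chain of sets, starting from
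$T_0=A$ and taking unions at limit ordinals. As long as $T_\xi$ includes no
member of $\Phi$, the pair $(T_\xi,\Phi)$ is a position that is not safe. Choose
a challenge $(D_\xi,\Psi_\xi)$ to $T_\xi$ with $(D_\xi,\Phi\cup\Psi_\xi)$ void,
and put $T_{\xi+1}=T_\xi\cup\cC(D_\xi)$. The chain increases strictly, so it
stops at an ordinal below $\lambda^+$, with a set that includes a member of
$\Phi$. Let $T\supseteq A$ include no member of $\Phi$. The first set of the
chain that is not included in $T$ has a successor index $\xi+1$, and then
$(D_\xi,\Psi_\xi)$ is a challenge to $T$. Thus at most $\lambda$ void pairs meet
the requirement that a covering system imposes on $(A,\Phi)$. Treat each of them
in the same way, and repeat $\omega$ times. The result is a covering system of
cardinality at most $\lambda$ that contains $(A,\Phi)$, and the claim is proved.

Property (E$^*$) therefore says that no challenge to a set $\cC(F)$ is void,
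that is, that all positions $(\cC(F),\emptyset)$ are safe. This implies (G). If
(E$^*$) fails, take a void challenge $(A,\Phi)$ to some $\cC(F)$, and a formula
$a\in\cC(A)\setminus\cC(F)$. The same pair is a challenge to every
$T\supseteq\cC(F)$ that omits $a$, so (G) fails. Theorem~\ref{th:game} now gives
the following.

\begin{theorem}\label{th:pure}
Let $\cL$ have infinite cardinality $\lambda$. An operation is defined by a full
structure, with no condition on the satisfaction relation, iff it satisfies
Inclusion and (E$^*$). Together these form a postulate of size $2^\lambda$.
\end{theorem}

The chain $T_\xi$ passes through incomplete sets of formulas, which a classical
structure does not admit as models. For classical structures the cost is exactly
one cardinal more.

\begin{theorem}\label{th:exact}
Let $\cL$ be a propositional calculus on $\lambda\geq\aleph_0$ variables.
\begin{enumerate}
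\item The least size of a postulate that characterizes the operations defined by
full classical structures is $(2^\lambda)^+$.
\item No postulate of size $2^\lambda$ characterizes the operations defined by
full structures with definable unions.
\end{enumerate}
\end{theorem}
\proof
In a classical structure, $\widehat A\cup\widehat B$ is defined by
$\{a\vee b:a\in A,\ b\in B\}$. Both lower bounds thus follow from
Theorem~\ref{th:lower}.

By Theorem~\ref{th:game}, the first class is characterized by Inclusion and (G)
relative to the maximal consistent sets. There are $\kappa$ positions, so all
ranks are below $\kappa^+$. There are $\kappa$ pairs $(A,\Psi)$, and being a
challenge to a given set is expressed by a postulate of size $\kappa$. By
induction on $\alpha<\kappa^+$, so is membership of a given position in
$\Safe_\alpha$. Safety is the disjunction of these $\kappa^+$ postulates, and
hence (G) has size $\kappa^+$.
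\QED

\end{document}
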